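# Learning Orthogonal Projections in Linear Bandits without Forced Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a linear bandit with projection rewards, the return of an arm is observed, but only the part due to a target subspace counts as reward. We ask how fast Thompson sampling, which pulls only arms that are best for some parameter, learns in this model. We consider analytic, positively curved decision sets in $\mathbb R^d$, on which regret of order $\sqrt n$ is achievable in $n$ time steps. With one protected direction in general position, exactly three rates occur, up to logarithmic factors. The regret is $\sqrt n$ on a ball, linear on any other ellipsoid centered at the origin, and $n^{2/3}$ on every remaining decision set. With a two-dimensional target subspace, the regret is $n^{k/(k+1)}$, where $k$ is an osculating order of the curve of best arms. Every $k\le d-1$ occurs, and the generic regret is $n^{1-1/d}$. The same order limits the per-step regret of every strategy confined to these arms. Projecting the posterior mean before sampling restores the rate $\sqrt n$ in all cases.

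## I. Introduction

In a linear stochastic bandit, a decision maker repeatedly chooses a vector from a decision set and observes a noisy linear function of it. Thompson sampling (TS) [1] is one of the most widely used strategies for this problem. It draws a parameter from the posterior distribution and pulls the arm that is best for the draw. It needs no exploration schedule, and its regret is nearly optimal in the number of time steps [2], [3].

In some applications, part of the observed return should not be rewarded. Clicks may reflect a bias towards a protected attribute, and a patient's response may reflect drugs taken for another disease. Kang and Tay [4] model this by counting as reward only the contribution of the arm's projection onto a known subspace $U$. Their strategy GENTRY pulls arms from a fixed basis at random times. These forced pulls identify the bias, but they give infinitely many users an arm that is already known to be poor.

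It is natural to ask whether the bias can be learned without them. TS is the obvious candidate, since it pulls each arm with the posterior probability that the arm has the best projection reward. All such arms lie on the *shadow boundary* of the decision set, which is the part of its surface that projects onto the outline of its shadow in $U$. As the posterior concentrates, TS uses a shrinking piece of this set. It can then separate reward from bias only through the way this piece bends.

In this paper, we determine the resulting regret when there is one protected direction, and when the target subspace is a plane.

### A. Related Work

The projection model is a linear partial monitoring game. Kirschner, Lattimore and Krause [5] classified the finite games and showed that information directed sampling has regret $\tilde O(\sqrt n)$ on globally observable games with positively curved action sets. A square-root bound for GENTRY under a curvature condition is given in [4], following [6]. Gaucher, Carpentier and Giraud [7] obtained the minimax rate $n^{2/3}$ for finitely many arms with a binary sensitive attribute. Parulekar et al. [8] studied an unknown protected subspace and showed that optimism can fail on a discrete set. Our exponents have a different origin from the one in [7], since the rate $\sqrt n$ is achievable on all our decision sets.

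TS is known to have linear regret in some partial monitoring games (see [9]). It has logarithmic regret in finite, strongly locally observable games [10]. For ordinary linear bandits on smooth, strongly convex sets, Abeille, Janz and Pike-Burke [3] proved the bound $O(d\sqrt n\log n)$. They show that the spread of the samples makes the design matrix grow, and our Lemma 3 is a higher-order version of that idea. To our knowledge, no earlier work determines a regret exponent of TS strictly between $1/2$ and $1$ in linear partial monitoring.

The geometric part of Theorem 2 is in the spirit of two classical characterizations of ellipsoids: Blaschke's, by flat shadow boundaries, and that of Maschke, Pick and Berwald, by a vanishing cubic form (see [11] for the latter). We prove the statement we need directly.

### B. Our Contributions

We associate an order $k\in\{1,2,\dots,\infty\}$ with the decision set and the subspace. It counts the derivatives of the shadow boundary that are needed to span the directions in which reward differences are measured. Our results are as follows.

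1. For almost every protected direction, the regret of TS is $\tilde\Theta(\sqrt n)$ on balls, $\Theta(n)$ on other centered ellipsoids, and $\tilde\Theta(n^{2/3})$ otherwise (Theorem 2).
2. If $\dim U=2$ and $k<\infty$, the regret is $\tilde\Theta(n^{k/(k+1)})$ (Theorem 3). Every $k\le d-1$ occurs, and $k=d-1$ is generic (Proposition 1).
3. For any $U$, no strategy confined to the shadow boundary has per-step regret $O(t^{-\beta})$ with $\beta>1/(k+1)$ (Theorem 4).
4. A one-line modification of TS has per-step regret $O(t^{-1/2}\log t)$ for every $U$ (Theorem 5).

Section II presents the model. Section III contains the strategies and their analysis, Section IV gives examples, and Section V concludes.

*Notations:* We write $|x|$ for the Euclidean norm, $\|x\|_M^2=\langle x,Mx\rangle$, and $\partial_e^j$ for the $j$-th derivative in direction $e$. Constants $c,C\in(0,\infty)$ change from line to line. They may depend on the problem instance and the sample path, but not on time. We write $a_n=\tilde O(b_n)$ if $a_n\le Cb_n(\log n)^q$ for large $n$, where $q$ depends only on $d$, and $a_n=\tilde\Theta(b_n)$ if also $b_n=\tilde O(a_n)$.

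## II. System Model

Let $d\ge3$ and let $D\subset\mathbb R^d$ be a compact convex set of arms. Let $P$ be the orthogonal projection onto a known subspace $U$ of dimension $u$, where $2\le u\le d-1$. At time $t$, the decision maker chooses $X_t\in D$ and observes
$$r_t=\langle X_t,\theta\rangle+\eta_t .$$
The projection reward $\langle PX_t,P\theta\rangle=\langle X_t,P\theta\rangle$ is not observed. Let $h(z)=\max_{x\in D}\langle x,z\rangle$.

**Assumption 1.** The function $h$ is real-analytic on $\mathbb R^d\setminus\{0\}$, and its Hessian $H(z)$ is positive definite on $z^\perp$.

The best arm for $z\neq0$ is then $g(z)=\nabla h(z)$. We have $\langle g(z),z\rangle=h(z)$, $H(z)z=0$ and $h(z)+h(-z)>0$. By Taylor's theorem and compactness, all unit vectors $z,z'$ satisfy
$$c|z-z'|^2\le\langle g(z)-g(z'),z\rangle\le C|z-z'|^2,\qquad |g(z)-g(z')|\le C|z-z'|.\tag{1}$$
In particular, the curvature condition of [4] holds for every $U$.

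**Assumption 2.** The variables $\eta_t\sim\mathcal N(0,1)$ and $\theta\sim\mathcal N(0,I)$ are independent.

Other variances reduce to these by rescaling. An almost sure (a.s.) statement holds with probability one for each fixed $\theta$ outside a Lebesgue null set.

Put $v=P\theta/|P\theta|$ and $x^*=g(v)$. The per-step and cumulative projection regrets are
$$\Delta_t=\langle x^*-X_t,P\theta\rangle,\qquad R_n=\sum_{t=1}^n\Delta_t .$$
The function $h$ is analytic and not identically zero on the unit sphere of $U$, so $\langle x^*,v\rangle=h(v)\ne0$ a.s.

The shadow boundary is $\Gamma=\{g(z):z\in U\setminus\{0\}\}$. Let $E=\operatorname{span}\Gamma$, and define
$$T(v)=U\cap v^\perp,\qquad O_j(v)=\operatorname{span}\{\partial_y^ig(v):y\in U,\ 0\le i\le j\}.$$
The *order* $k$ is the least $j$ with $T(v)\subseteq O_j(v)$, and is $\infty$ if there is no such $j$. Since $h(v)\ne0$, we have $k\geq1$.

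**Lemma 1.** *The order takes the same value for almost every $v$. Moreover:*

*(a) $k=\infty$ if and only if $U\not\subseteq E$;*

*(b) $k=1$ if and only if all arms in $\Gamma$ have the same component in $U^\perp$;*

*(c) if $u=2$, then $O_{d-1}(v)=E$ for almost every $v$.*

*Proof:* The inclusion $T(v)\subseteq O_j(v)$ is an equality between the ranks of two matrices that are analytic in $v$. Each rank is constant almost everywhere.

By analyticity, $O_j(v)=E$ for large $j$. The spaces $T(v)$, for $v$ in any set of full measure, span $U$. This gives (a).

For (b), note that $O_1(v)=\mathbb Rx^*+H(v)T(v)$, where $H(v)T(v)\subseteq v^\perp$ and $x^*\notin v^\perp$. Hence $k=1$ exactly when $H(v)T(v)=T(v)$ for almost every $v$. This says that $(I-P)g$ has zero derivative on the unit sphere of $U$.

Part (c) holds because the Wronskian of linearly independent analytic functions is not identically zero. ∎

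## III. Strategies and Regret Analysis

### A. Sampling Strategies

Define
$$V_n=I+\sum_{t\le n}X_tX_t^\top,\qquad \Sigma_n=V_n^{-1},\qquad\hat\theta_n=\Sigma_n\sum_{t\le n}r_tX_t .$$
Under any strategy, the posterior after $n$ steps is $\mathcal N(\hat\theta_n,\Sigma_n)$. We study TS and a variant that we call the PrOject-then-Sample sTrategy (POST).

> **Algorithm 1 (TS).** At time $t$, draw $\psi_t\sim\mathcal N(\hat\theta_{t-1},\Sigma_{t-1})$ and pull $X_t=g(P\psi_t)$.
>
> **Algorithm 2 (POST).** At time $t$, draw $\psi_t\sim\mathcal N(P\hat\theta_{t-1},\Sigma_{t-1})$ and pull $X_t=g(\psi_t)$.

In both cases we write $X_t=G(\psi_t)$, so that $G=g\circ P$ or $G=g$. We denote the sampling distribution by $\pi_t=\mathcal N(m_t,\Sigma_{t-1})$. Let $\lambda_n$ be the smallest eigenvalue of $V_n$, and put
$$I_n(\xi)=\|\xi\|_{V_n}^2,\qquad J_n(\xi)=\sum_{n/2<t\le n}\langle X_t,\xi\rangle^2 .$$
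The Cauchy–Schwarz inequality gives, for $e\ne0$,
$$\Sigma_{t-1}\succeq\Sigma_n\succeq ee^\top/I_n(e)\qquad(t\le n).\tag{2}$$

### B. Regret Analysis of Thompson Sampling

#### 1) Growth of the Design Matrix

Let $\mathcal F_t$ be the history up to time $t$, including the samples. We first collect some standard facts.

**Lemma 2.** *Both strategies have the following properties.*

*(a) The variable $\chi_t=\|\hat\theta_{t-1}-\theta\|^2_{V_{t-1}}+\|\psi_t-m_t\|_{V_{t-1}}^2$ is chi-square with $2d$ degrees of freedom, and $\chi_t=O(\log t)$ a.s.*

*(b) Almost surely, $\pi_t$ converges weakly to a possibly degenerate Gaussian $\pi_\infty$ with covariance $\Sigma_\infty=\lim\Sigma_t$. For TS, $\theta$ lies in the support of $\pi_\infty$.*

*(c) Let $Y_t\geq0$ be uniformly bounded and adapted to $\mathcal F_t\vee\sigma(\theta)$, with conditional means $\bar Y_t$. Almost surely, each of $\sum_{t\le n}Y_t$ and $\sum_{t\le n}\bar Y_t$ is at most twice the other plus $C$.*

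*(d) For $n\ge2$, $\sum_{t\le n}\|X_t\|_{\Sigma_{t-1}}^2\le C\log n$, where $C$ depends only on $D$.*

*Proof:* Given $\mathcal F_{t-1}$, the vectors $\theta$ and $\psi_t$ are independent Gaussians. Together with the Borel–Cantelli lemma, this gives (a).

The martingale $\hat\theta_t$ converges and $\Sigma_t$ decreases. By martingale convergence for conditional characteristic functions, the limit of the posteriors is the law of $\theta$ given $\mathcal F_\infty$. This gives (b).

For (c), scale so that $Y_t\le1$. For $s=\pm1$, the nonnegative supermartingale $\exp(s\sum Y_t-(e^s-1)\sum\bar Y_t)$ is a.s. bounded.

Part (d) is the elliptical potential bound [12, Lemma 11]. ∎

The next lemma shows that uncertainty in a direction $e$ produces information in a direction $\xi$, at a rate governed by the derivatives of $G$.

**Lemma 3.** *For both strategies, the following holds a.s. Let $z$ be a point in the support of $\pi_\infty$ near which $G$ is smooth, and let $j\ge0$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$ and all unit vectors $\xi,e$,*
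$$|\langle\partial_e^jG(z),\xi\rangle|\ge\epsilon\quad\Longrightarrow\quad J_n(\xi)\ge c\,n\,I_n(e)^{-j}.$$

*Proof:* Choose an open ball $\mathcal B$ around $z$ on which every $\partial_e^jG$, $|e|=1$, stays within $\epsilon/2$ of its value at $z$. By Lemma 2(b), there is $p>0$ with $\pi_t(\mathcal B)\ge2p$ for large $t$.

Put $\tau=I_n(e)^{-1/2}\in[c/\sqrt n,1]$. By (2), for $t\le n$, the measure $\pi_t$ is the law of $W+\tau Ze$, where $Z$ is standard normal and independent of $W$.

We use the following sublevel estimate [13]. If $j\geq1$ and $|f^{(j)}|\ge\epsilon/2$ on an interval, then the part of that interval where $|f|\le x$ has length at most $C_j(2x/\epsilon)^{1/j}$. Applying it on each line parallel to $e$ gives
$$\pi_t\big(\mathcal B\cap\{|\langle G,\xi\rangle|<\delta\tau^j\}\big)\le C_j(2\delta/\epsilon)^{1/j}\le p$$
for a small constant $\delta>0$. For $j=0$, the set is empty when $\delta\le\epsilon/2$. In either case,
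$$\pi_t\big(|\langle G,\xi\rangle|\ge\delta\tau^j\big)\ge p\qquad(n/2<t\le n).\tag{3}$$

The vectors $\xi$ and $e$ may depend on the whole sample path, so we need uniform concentration. Fix a lattice so fine that rounding a vector to it changes its inner product with any arm by at most $1$. By Azuma's inequality, each lattice point $\zeta$ satisfies
$$\#\{t\in(n/2,n]:|\langle X_t,\zeta\rangle|\ge2\}\ge\sum_{n/2<t\le n}\pi_t(|\langle G,\zeta\rangle|\ge2)-n^{2/3},$$
except with probability at most $\exp(-n^{1/3}/2)$. Almost surely, this holds for all large $n$ and all lattice points with $|\zeta|\le n^{j+1}$.

Let $\zeta$ be the rounding of $3\xi/(\delta\tau^j)$. For any arm $x$,
$$|\langle x,\xi\rangle|\ge\delta\tau^j\ \Longrightarrow\ |\langle x,\zeta\rangle|\ge2\ \Longrightarrow\ |\langle x,\xi\rangle|\ge\delta\tau^j/3 .$$
By (3), at least $pn/2-n^{2/3}$ terms of $J_n(\xi)$ are at least $\delta^2\tau^{2j}/9$. ∎

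**Corollary 1.** *Almost surely under TS, every unit vector $e$ with $Pe\notin\mathbb Rv$ satisfies $R_n\ge cn/I_n(e)$ for large $n$.*

*Proof:* The vector $\partial_eG(\theta)=H(v)Pe/|P\theta|$ is nonzero and lies in $v^\perp$, so it is not parallel to $x^*$. Choose a unit vector $\xi\perp x^*$ that is not orthogonal to it. Lemma 3 and (1) give
$$cn/I_n(e)\le J_n(\xi)\le\sum_{t\le n}|X_t-x^*|^2\le CR_n .\qquad∎$$

#### 2) The Extreme Orders

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Almost surely, TS has $R_n=\tilde\Theta(\sqrt n)$ if $k=1$, and $R_n=\Theta(n)$ if $k=\infty$.*

*Proof:* Let $k=1$. By Lemma 1(b), $\Delta_t=\langle x^*-X_t,\theta\rangle$, so the argument of [2] applies. The pairs $(x^*,\theta)$ and $(X_t,\psi_t)$ have the same law, whence
$$\mathbb E\Delta_t=\mathbb E\langle X_t,\psi_t-\theta\rangle\le\mathbb E\big[\|X_t\|_{\Sigma_{t-1}}\sqrt{2\chi_t}\big].$$
Cauchy–Schwarz and Lemma 2(d) give $\mathbb ER_n=O(\sqrt{n\log n})$. Markov's inequality and Borel–Cantelli along $n=2^i$ then give $R_n=\tilde O(\sqrt n)$ a.s.

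For the lower bound, choose a unit vector $e\in U$ orthogonal to $x^*$. Then $e\notin\mathbb Rv$, and $I_n(e)\le1+CR_n$ by (1). Corollary 1 yields $R_n\ge c\sqrt n$.

If $k=\infty$, fix a unit vector $e\perp E$ with $Pe\ne0$. Then $I_n(e)=1$, and $Pe\notin\mathbb Rv$ a.s. Corollary 1 gives $R_n\ge cn$. ∎

#### 3) One Protected Direction

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $U=w^\perp$. For almost every unit vector $w$, TS a.s. satisfies*
$$R_n=\begin{cases}\tilde\Theta(\sqrt n)&\text{if }D\text{ is a ball},\\ \Theta(n)&\text{if }D\text{ is an ellipsoid centered at }0\text{ and not a ball},\\ \tilde\Theta(n^{2/3})&\text{otherwise}.\end{cases}$$
*In the last case, $k=2$, $\Delta_t=O(t^{-1/3}\log t)$ a.s., and both $R_n/n^{2/3}$ and its reciprocal are bounded in probability.*

*Proof:* For a ball with center $x_0$, we have $\Gamma\subset x_0+U$, so $k=1$. For a centered ellipsoid, $g(z)=Mz/\|z\|_M$ with $M$ positive definite, so $E=MU$. Thus $k=\infty$ unless $w$ is an eigenvector of $M$. Theorem 1 settles these two cases. From now on, $D$ is neither a ball nor a centered ellipsoid.

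Write $H=H(v)$. The space $O_1(v)=\mathbb Rx^*+HT(v)$ has dimension $d-1$. Let $\nu$ be a unit normal to it, and put
$$\kappa=\langle\partial_{P\nu}^2g(v),\nu\rangle .$$

*Step 1: $\kappa\neq0$ for almost every orthonormal pair $(v,w)$.* Let $Q$ be the third derivative of $h^2/2$ at $v$, viewed as a symmetric trilinear form. By homogeneity, $Q$ vanishes whenever one argument is $v$.

For almost every $v$, the restriction of $H$ to $v^\perp$ is not a multiple of the identity. Otherwise, by analyticity, every point of $\partial D$ would be umbilic and $D$ would be a ball.

For almost every $v$, we also have $Q\ne0$. Otherwise $h^2$ would be a quadratic form. Since $h(z)+h(-z)>0$, this would force $h(z)=h(-z)>0$, and $D$ would be a centered ellipsoid.

Fix $v$ with these two properties and with $h(v)\ne0$. Let $\xi$ be the component of $\nu$ in $v^\perp$. It is nonzero because $\nu\perp x^*$. As $\nabla(h^2/2)=hg$ and $\nu\perp O_1(v)$,
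$$h(v)\kappa=Q[\nu,P\nu,P\nu]=Q[\xi,P\xi,P\xi].$$
The vector $H\xi=H\nu$ is orthogonal to $U$, so it is parallel to $w$. On $v^\perp$, define
$$\alpha(\xi)=\langle H\xi,\xi\rangle,\qquad\beta(\xi)=|H\xi|^2,\qquad y(\xi)=\beta(\xi)\xi-\alpha(\xi)H\xi .$$
Then $P\xi=y(\xi)/\beta(\xi)$. Since $H$ is invertible on $v^\perp$, it suffices to show that the polynomial $Q[\xi,y(\xi),y(\xi)]$ is not identically zero on $v^\perp$.

Suppose that it is. Expanding it shows that $\alpha$ divides $\beta^2Q[\xi,\xi,\xi]$. A positive definite quadratic form in at least two variables is irreducible over $\mathbb R$. Also, $\alpha$ does not divide $\beta$, because $H$ is not scalar on $v^\perp$. Hence $Q[\xi,\xi,\xi]=\alpha(\xi)\ell(\xi)$ for a linear form $\ell$. Polarization gives
$$3Q[\xi,y,y]=\ell(\xi)\alpha(y)+2\ell(y)\langle H\xi,y\rangle .$$
For $y=y(\xi)$, the last inner product is zero, and $\alpha(y)>0$ unless $\xi$ is an eigenvector of $H$. Therefore $\ell=0$ and $Q=0$, a contradiction.

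By Fubini's theorem, for almost every $w$ we have $\kappa\neq0$ a.s. Since $g$ is constant along rays, this implies $P\nu\notin\mathbb Rv$. It follows that $T(v)\not\subseteq O_1(v)$ and $O_2(v)=\mathbb R^d$, so $k=2$.

*Step 2: $\lambda_n\to\infty$.* We claim that, for each unit vector $\xi$, at least one of
$$\langle G(\theta),\xi\rangle,\qquad\langle\partial_\xi G(\theta),\xi\rangle,\qquad\langle\partial_\nu G(\theta),\xi\rangle,\qquad\langle\partial_\xi^2G(\theta),\xi\rangle$$
is nonzero. For $\xi=\pm\nu$, the fourth equals $\pm\kappa/|P\theta|^2$.

Suppose that $\xi\ne\pm\nu$ and that the first three vanish. Since $\nu\perp HU$, the bilinear form $\langle HPe,e'\rangle$ then vanishes on the plane spanned by $\xi$ and $\nu$. This plane is orthogonal to $x^*$, and it contains a nonzero vector $e$ of the hyperplane $U$. From $\langle He,e\rangle=0$ we get $e\in\mathbb Rv$, which contradicts $\langle x^*,v\rangle\ne0$. The claim follows.

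By compactness, the largest of the four absolute values is bounded below uniformly in $\xi$. Apply Lemma 3 with $\xi$ an eigenvector of $V_n$ for $\lambda_n$. For large $n$, we obtain
$$\lambda_n-\lambda_{\lfloor n/2\rfloor}\ge J_n(\xi)\ge c\,n\min\{\lambda_n^{-2},\,I_n(\nu)^{-1}\}.\tag{4}$$
Since $I_n(\nu)\le Cn$, the increasing sequence $\lambda_n$ cannot be bounded.

Thus $\pi_\infty$ is the point mass at $\theta$, and $\int\langle G,\nu\rangle^2d\pi_t\to0$. Lemma 2(c) gives $I_n(\nu)=o(n)$.

*Step 3: $\lambda_n\ge cn^{1/3}$.* The function $\langle G,\nu\rangle$ is bounded, and it vanishes at $\theta$ together with its gradient. Since $|\psi_t-\theta|^2\le2\chi_t/\lambda_{t-1}$, this fact and (1) give
$$|\langle X_t,\nu\rangle|\le C\chi_t/\lambda_{t-1},\qquad\Delta_t\le C\chi_t/\lambda_{t-1}.\tag{5}$$
Define
$$K_i=2^{-i}I_{2^i}(\nu)+2^{-i/3},\qquad Y_i=2^{-i}\sum_{2^i<t\le2^{i+1}}\chi_t^2 .$$
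Step 2 shows that $K_i\to0$, and (4) gives $1/\lambda_{2^i}\le CK_i$. By (5), $I_{2^{i+1}}(\nu)\le I_{2^i}(\nu)+C2^iY_iK_i^2$. Consequently,
$$K_{i+1}\le2^{-1/3}K_i(1+CY_iK_i).\tag{6}$$

The mean of $Y_i$ does not depend on $i$. By Borel–Cantelli, a.s. $Y_i\le i^2$ for large $i$. By Fatou's lemma, a.s. $\sum_{i<N}Y_i=O(N)$ along a subsequence of $N$. Along this subsequence $\sum_{i<N}Y_iK_i=o(N)$, so (6) gives $K_N\le2^{-N/4}$ for arbitrarily large $N$.

For large $i$, we have $2^{-1/3}(1+Ci^22^{-i/4})\le2^{-1/4}$. Induction in (6) therefore gives $K_i\le2^{-i/4}$ for all large $i$. Hence $\sum_iY_iK_i<\infty$, and one more use of (6) gives $K_i\le C2^{-i/3}$. This proves $\lambda_n\ge cn^{1/3}$.

*Step 4: the regret.* By (5) and Corollary 1 with $e=\nu$,
$$\frac{cn}{1+\sum_{t\le n}\chi_t^2t^{-2/3}}\le R_n\le C\sum_{t\le n}\chi_tt^{-1/3}.$$
The almost sure bounds on $R_n$ and $\Delta_t$ follow from $\chi_t=O(\log t)$. The sums on the left and right have means $O(n^{1/3})$ and $O(n^{2/3})$, which gives the bounds in probability. ∎

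#### 4) A Two-Dimensional Target Subspace

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $u=2$ and $k<\infty$. Then $k\le d-1$, and TS has $R_n=\tilde\Theta(n^{k/(k+1)})$ a.s.*

Let $a$ be the rotation of $v$ by a right angle in $U$, and put $\gamma(y)=g(v+ya)$. Then $O_j(v)$ is spanned by $\gamma(0),\dots,\gamma^{(j)}(0)$. By Lemma 1, we may assume that $O_{d-1}(v)=E\supseteq U$. In particular, $k\le d-1$.

We need an inequality of Remez type. For $r>0$, put $N_r(f)=\max_{0\le j<d}|f^{(j)}(0)|r^j$, and let $|S|$ denote the Lebesgue measure of $S$.

**Lemma 4.** *There is $\rho\in(0,1)$ such that, for all $\xi\in\mathbb R^d$, $r\le\rho$ and $S\subseteq[-r,r]$ with $|S|>0$, the function $f=\langle\gamma,\xi\rangle$ satisfies*
$$N_r(f)\le C(r/|S|)^{d-1}\sup_S|f| .$$

*Proof:* Choose $d$ points of $S$ at mutual distances at least $|S|/(2d)$. Let $\Lambda$ be the polynomial of degree less than $d$ that interpolates $f$ at these points. Lagrange's formula gives $N_r(\Lambda)\le C(r/|S|)^{d-1}\sup_S|f|$.

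By Rolle's theorem, each derivative of $f-\Lambda$ of order less than $d$ has a zero in $[-r,r]$. Hence
$$N_r(f-\Lambda)\le Cr^d\sup_{[-1,1]}|f^{(d)}|\le Cr^dN_1(f)\le CrN_r(f).$$
The middle inequality holds because $O_{d-1}(v)=E$, so that $N_1(f)$ is a norm of the component of $\xi$ in $E$. Choose $\rho$ with $C\rho\le1/2$. ∎

*Proof of Theorem 3:* Put $b=|P\theta|$ and $L=\log t$. For $\psi\sim\pi_t$, let $A=\langle a,\psi\rangle$ and $B=\langle v,\psi\rangle$. Then $G(\psi)=\gamma(A/B)$ whenever $B>0$.

Denote the standard deviations of $A$ and $B$ under $\pi_t$ by $\sigma=\sigma_t$ and $s=s_t$. Both are at most $1$, and $\sigma_t$ is nonincreasing with $\sigma_t\ge c/\sqrt t$. Define $\iota_t=\int\|G\|_{\Sigma_{t-1}}^2d\pi_t$. Lemma 2(c) and (d) give
$$\sum_{t\le n}\iota_t\le C\log n .\tag{7}$$

Throughout, $t$ is large. By Lemma 2(a), the mean under $\pi_t$ of every linear functional is within $L$ standard deviations of its value at $\theta$. The open set $\mathcal B=\{b/2<B<2b,\ |A|<\rho B\}$ contains $\theta$. By Lemma 2(b), $\pi_t(\mathcal B)\ge3p$ for some $p>0$.

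*Step 1: anti-concentration.* For $\mu\in\mathbb R$, let $W=A-\mu B$ have mean $\bar W$ and standard deviation $\omega$. We have $|\bar W+\mu b|\le L\omega$ and $\sigma\le\omega+|\mu|$. Therefore $\sigma\le CL\max\{|\bar W|,\omega\}$.

Every Gaussian variable satisfies $\Pr(|W|\le x)\le Cx/\max\{|\bar W|,\omega\}$. Indeed, its density is at most $1/\omega$ everywhere, and at most $C/|\bar W|$ on $[-|\bar W|/2,|\bar W|/2]$. Thus
$$\pi_t(|A-\mu B|\le x)\le CLx/\sigma\qquad(\mu\in\mathbb R,\ x>0).\tag{8}$$
In particular, the image under $A/B$ of the restriction of $\pi_t$ to $\mathcal B$ has density at most $CL/\sigma$.

*Step 2: decay of $\sigma_t$.* Put $r=\min\{\rho,4L\sigma/b\}$, so that $c\sigma\le r\le CL\sigma$. Since $\pi_t(|A|>2L\sigma)\to0$, the event $\mathcal B\cap\{|A/B|\le r\}$ has $\pi_t$-probability at least $2p$.

Let $\xi=\Sigma_{t-1}a/\sigma$ and $f=\langle\gamma,\xi\rangle$. Then $\xi\xi^\top\preceq\Sigma_{t-1}$ and $\langle a,\xi\rangle=\sigma$. As $a\in O_k(v)$, some $j\le k$ has $|f^{(j)}(0)|\ge c\sigma$. Hence $N_r(f)\ge c\sigma^{k+1}$.

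Markov's inequality gives $\pi_t(\langle G,\xi\rangle^2>\iota_t/p)\le p$. So, with
$$S=\{y\in[-r,r]:f(y)^2\le\iota_t/p\},$$
the event $\mathcal B\cap\{A/B\in S\}$ has probability at least $p$. Step 1 implies $|S|\ge c\sigma/L$, and Lemma 4 now gives $\sigma^{k+1}\le CL^{2(d-1)}\sqrt{\iota_t}$. Summing the squares over $n/2<t\le n$ and using (7), we obtain
$$\sigma_n^2=\tilde O(n^{-1/(k+1)}).\tag{9}$$

*Step 3: samples with a small or negative radial coordinate.* Such samples can produce arms far from $x^*$ even when $\sigma_t$ is small. We show that they are informative, and therefore rare. Let $q_t=\pi_t(B\le L^{-3})$. We claim that
$$q_t>t^{-2}\quad\Longrightarrow\quad\iota_t\ge c\,q_t\sigma_t/L^3 .\tag{10}$$

Assume that $q_t>t^{-2}$. Then the mean $\bar B$ of $B$ is at most $L^{-3}+Ls$. Since $|\bar B-b|\le Ls$, it follows that $s\ge b/(4L)$ and $|\bar B|\le5Ls$.

Let $\varphi$ be the density of $B$. On $[0,L^{-3}]$, the derivative of $\log\varphi$ has absolute value at most $CL^2$, so $\varphi$ varies there by a bounded factor. The Gaussian tail bound and $s\le1$ give $\min\{q_t,1-q_t\}\le2\varphi(L^{-3})$. Also, $1-q_t\ge\pi_t(\mathcal B)\ge3p$. Hence $\varphi\ge cq_t$ on $[0,L^{-3}]$.

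Choose $\mu$ so that $W=A-\mu B$ is independent of $B$. By (9), $|\mu|\le\sigma/s\le CL\sigma\le1/4$. The mean and standard deviation of $W$ are at most $CL\sigma$ in absolute value. Together with (8) and (9), this shows that
$$c\sigma/L\le|W|\le L^{-3}$$
with probability at least $1/2$.

Condition on such a value of $W$. As $B$ ranges over $[|W|/2,|W|]$, the ratio $A/B=\mu+W/B$ covers one of the two intervals $\pm[5/4,7/4]$. Its density there is at least $\varphi(B)B^2/|W|\ge cq_t\sigma/L$.

By analyticity, the values of $\gamma$ on either interval span $E$, which contains $v$. So the integral of $\langle\gamma,\xi'\rangle^2$ over either interval is at least $c\langle v,\xi'\rangle^2$ for every $\xi'$. Take $\xi'=\Sigma_{t-1}v/s$, which satisfies $\xi'\xi'^\top\preceq\Sigma_{t-1}$ and $\langle v,\xi'\rangle=s$. We get $\iota_t\ge cq_t\sigma s^2/L$, which proves (10).

Call step $t$ *exceptional* if $\langle v,\psi_t\rangle\le(\log t)^{-3}$. By (7), (10) and Lemma 2(c), there are $\tilde O(1/\sigma_n)$ exceptional steps up to time $n$.

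*Step 4: the regret.* At every other large step, Lemma 2(a) gives $X_t=\gamma(y_t)$ with $|y_t|\le L^4\sigma_t$. By (1), (9) and $1/\sigma_n\le C\sqrt n$,
$$R_n=\tilde O\Big(\sum_{t\le n}\sigma_t^2+1/\sigma_n\Big)=\tilde O(n^{k/(k+1)}).$$

For the lower bound, choose a unit vector $\nu\perp O_{k-1}(v)$ with $\langle a,\nu\rangle\ne0$. Then $|\langle\gamma(y),\nu\rangle|\le C|y|^k$, so
$$I_n(\nu)=\tilde O\Big(\sum_{t\le n}\sigma_t^{2k}+1/\sigma_n\Big)=\tilde O\Big(n^{1/(k+1)}+\sqrt{I_n(\nu)}\Big).$$
Here we used $\sigma_n^2\ge\langle a,\nu\rangle^2/I_n(\nu)$, which follows from (2). Therefore $I_n(\nu)=\tilde O(n^{1/(k+1)})$, and Corollary 1 with $e=\nu$ completes the proof. ∎

### C. Other Strategies on the Shadow Boundary

The obstruction is not specific to TS. It applies to every strategy that pulls a best projection arm for some parameter, whether that parameter is chosen greedily, optimistically or at random. Such a strategy may lower its cumulative regret by occasional pulls far along $\Gamma$. It cannot, however, give a fast guarantee to every user.

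**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and consider any strategy with $X_t\in\Gamma$ for all $t$. For every $\beta>1/(k+1)$, with $1/\infty=0$, the event $\{\Delta_t=O(t^{-\beta})\}$ has probability zero.*

*Proof:* Choose an integer $1\le j\le k$ with $\beta>1/(j+1)$. By decreasing $\beta$, we may also assume $\beta<1/j$.

Write $X_t=g(v_t)$ with $v_t$ a unit vector in $U$. Let $a_t$ maximize $\|a\|_{\Sigma_{t-1}}$ over unit vectors $a\in T(v_t)$, and call the maximum $s_t$. Given the past and $X_t$, the variable $\langle a_t,\theta\rangle$ is Gaussian with variance $s_t^2$. By Borel–Cantelli, a.s. $|\langle a_t,\theta\rangle|\ge s_t/i^2$ for $t=2^i$ and all large $i$. Since $\langle a_t,\theta\rangle=|P\theta|\langle a_t,v-v_t\rangle$, (1) gives
$$\Delta_t\ge cs_t^2/i^4\qquad(t=2^i).\tag{11}$$

Choose a unit vector $\nu\perp O_{j-1}(v)$ that is not orthogonal to $T(v)$. On the event in the theorem, $v_t\to v$ and
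$$\langle X_t,\nu\rangle^2\le C|v_t-v|^{2j}\le C\Delta_t^j\le Ct^{-j\beta}.$$
Hence $I_t(\nu)\le Ct^{1-j\beta}$. The projection of $\nu$ onto $T(v_t)$ stays bounded away from zero, so (2) gives $s_t^2\ge ct^{j\beta-1}$. Inequality (11) now contradicts $(j+1)\beta>1$. ∎

In the third case of Theorem 2, TS attains this limit, with per-step regret $O(t^{-1/3}\log t)$.

### D. Projecting before Sampling

POST removes the estimated bias from the posterior mean, but keeps the protected coordinates of the random perturbation. Its arms can therefore leave $\Gamma$, by amounts that tend to zero. The cumulative rate below is achieved by other strategies [4], [5]. The point here is that exchanging two operations in TS is enough.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. For every $U$, POST a.s. has $\Delta_t=O(t^{-1/2}\log t)$, and hence $R_n=O(\sqrt n\log n)$.*

*Proof:* The support of $\pi_\infty$ contains a point $z$ with $h(z)\ne0$. If $\Sigma_\infty=0$, take $z=P\theta$. Otherwise the support contains a line with some direction $e$, and $h$ is unbounded on this line because $h(e)+h(-e)>0$.

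For a unit vector $\xi$, we have $\langle H(z)\xi,\xi\rangle>0$ unless $\xi$ is parallel to $z$. In the latter case, $\langle g(z),\xi\rangle\ne0$. By compactness and Lemma 3 with $j\le1$ and $e=\xi$, we get $J_n(\xi)\ge cn/I_n(\xi)$ uniformly in $\xi$.

Taking an eigenvector for $\lambda_n$ gives $\lambda_n\ge c\sqrt n$. By (1),
$$\Delta_t\le C|\psi_t-P\theta|^2\le C\chi_t/\lambda_{t-1}\le C\chi_t/\sqrt t,$$
and Lemma 2(a) completes the proof. ∎

## IV. Examples

We now show that every exponent in Theorem 3 occurs, and that the largest is typical.

**Proposition 1.** *(a) For every $1\le k\le d-1$, there is a decision set satisfying Assumption 1 whose order for $U=\operatorname{span}\{e_1,e_2\}$ is $k$.*

*(b) Give the decision sets satisfying Assumption 1 the $C^d$ topology of their support functions on the unit sphere. For an open dense family of them and almost every plane $U$, TS has $R_n=\tilde\Theta(n^{1-1/d})$ a.s.*

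*Proof:* For small $\epsilon>0$, the function
$$h(z)=|z|+\epsilon\sum_{i=1}^{k-1}\frac{z_1z_2^{\,i}z_{i+2}}{|z|^{i+1}}$$
is a support function satisfying Assumption 1. At $v=(\cos s,\sin s,0,\dots,0)$,
$$g(v)=(\cos s,\ \sin s,\ \epsilon\cos s\sin s,\ \dots,\ \epsilon\cos s\sin^{k-1}s,\ 0,\dots,0).$$
The first $k+1$ coordinates are linearly independent functions of $s$. Hence $E=\mathbb R^{k+1}\supseteq U$, and the Wronskian argument of Lemma 1(c) gives $O_k(v)=E$ for almost every $s$.

At $s=0$, coordinates $1,3,4,\dots,k+1$ vanish to orders $0,1,\dots,k-1$, and the tangent vector $a$ is $e_2$. So the determinant in $E$ of $g,g',\dots,g^{(k-1)},a$ is nonzero at $s=0$, and therefore for almost every $s$. This proves (a).

For an orthonormal pair $(v,a)$ and $\gamma(y)=g(v+ya)$, define
$$\mathcal W(h;v,a)=\det(\gamma,\dots,\gamma^{(d-1)})\,\det(\gamma,\dots,\gamma^{(d-2)},a)\big|_{y=0}.$$
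The orthonormal pairs form a connected analytic manifold. If $\mathcal W$ is nonzero at one pair, it is therefore nonzero at almost every pair, and almost every plane has order $d-1$.

Being nonzero at some pair is an open condition on $h$. It holds for the example $h_0$ from (a) with $k=d-1$. At a pair where $\mathcal W(h_0;v,a)\neq0$, the polynomial $\tau\mapsto\mathcal W((1-\tau)h+\tau h_0;v,a)$ is not identically zero. It is thus nonzero for all small $\tau>0$, which proves density. Theorem 3 now gives (b). ∎

Two comparisons illustrate the results. First, take a centered ellipsoid that is not a ball, with a generic protected direction. TS has regret $\tilde O(\sqrt n)$ for the ordinary reward [2], [3], but linear regret for the projection reward. Any nonzero translation of the ellipsoid changes the latter to $\tilde\Theta(n^{2/3})$.

Second, take two target features and two protected features, with a generic decision set and target plane. TS has regret $\tilde\Theta(n^{3/4})$. This is worse than the bound $O(n^{2/3}(\log n)^{1/2})$ given in [4] for GENTRY with no curvature assumption at all. POST has regret $\tilde O(\sqrt n)$ in both examples.

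## V. Conclusion

We have determined how fast Thompson sampling learns a projection reward when one direction is protected and when the target subspace is a plane. The rate is governed by the osculating spaces of the shadow boundary, and it can be arbitrarily close to linear on decision sets where $\sqrt n$ is achievable. Allowing the protected coordinates of the random perturbation to influence the chosen arm restores the square-root rate.

Our results are asymptotic, use Gaussian noise, and have constants that depend on the instance. For $3\le u\le d-2$ and $1<k<\infty$, Theorems 4 and 5 apply, but we have not determined the cumulative regret exponent of TS. The posterior can then contract at different rates in different tangential directions, and it is of interest to know whether the order alone still determines the exponent for generic decision sets.
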